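# Which Fair Decisions Guarantee Long-term Equality?

Claude

*Autonomous unpublished manuscript*

## Abstract

The long-term effect of a fairness constraint depends on how people respond to decisions, and that response is rarely known. We determine which static decision rules bring two groups to equal qualification rates under every response the groups share. We use the partially observed model of Zhang et al. (2020), but let a person's qualification depend on finitely many of their past qualifications and decisions. We allow every continuous rule and do not assume a unique equilibrium. A rule guarantees equality if and only if it satisfies equalized odds. Under a mild nondegeneracy assumption, knowing that acceptance discourages effort admits no further rule. Knowing that acceptance helps admits exactly one further family: rules that favor a single designated group, and only while it is behind. Demographic parity is outside this family. Even when acceptance always helps, it can sustain an almost total gap between identical groups. These results rest on an exact description of all the equilibria and cycles that a rule can produce.

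## 1 Introduction

Fairness constraints are imposed one round at a time, often in the hope that the groups concerned will eventually become equally qualified. Zhang et al. [1] examined this hope in a model where qualifications are hidden and change in response to decisions. They found that the same constraint can narrow or widen the long-run gap, depending on the transition probabilities. They also noted two limitations. Their comparisons require a unique equilibrium, and the transitions that decide the outcome are very hard to measure.

This leaves a policymaker with a basic question: *which rules lead to equality when the transitions are unknown?* No rule can promise equality if the groups may respond in arbitrarily different ways, since their responses might ignore the decisions altogether. We therefore ask for equality whenever the groups respond in the same way. Because the response is unknown, we also drop the assumption that only the latest decision affects it. A second rejection, for example, may matter more than the first.

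We answer the question for all continuous static rules. Our main contributions are:

1. *We characterize the equilibria and cycles that a rule can produce (Section 4).* The only restriction is that equal records of treatment give equal qualification rates. Every periodic path obeying it is a stable outcome of some shared response.
2. *We classify the rules that guarantee equality (Section 5).* For general responses, and for the "lack of motivation" regime of [1], they are the equalized odds rules. For the "leg-up" regime, they are the one-sided compensatory rules.
3. *We identify interventions that work, and a limit on adaptive ones (Section 6).* Even a deterministic learning algorithm must approach equalized odds if it is never to let a nearly total gap open.
4. *We give an explicit example with two rounds of memory (Section 7).* Unconstrained decisions bring both groups to a rate of 0.9, while demographic parity holds one of them at 0.2.

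## 2 Related Work

Most studies of long-term fairness fix a family of dynamics and compare a few criteria within it [1, 3–7]. Several find conditions under which demographic parity closes the gap [4, 5]. Others design or learn policies for a given environment [13–16]. To our knowledge, no earlier work characterizes, among all static rules, those that guarantee equality under unknown individual dynamics.

In models of rational investment, demographic parity can support a patronizing equilibrium [8], while equal error rates equalize incentives [9, 10]; see also [11]. Individuals in those models react to the policy applied to their group. Ours see neither the policy nor their group, and react only to their own experience. Raab and Liu [12] show that imitation within groups can preserve a gap even under equalized odds. Such peer effects are outside both our model and that of [1].

Our work is closest to [1]. With one round of memory, a unique equilibrium and common feature distributions, that paper finds that demographic parity preserves natural equality and reduces inequality in the leg-up regime. We show that these conclusions fail once the first two restrictions are removed.

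The sufficiency of equalized odds [2] is the standard fact that identical mixing chains merge, used for instance in [7]. Our contribution lies in the converse statements and the classification for monotone responses. The constructions borrow two ideas: testing hypotheses through rare runs [17], and sustaining an outcome by statistical review of past blocks [18].

## 3 Problem Formulation

**Decisions.** There are two groups $s\in\{a,b\}$, and $-s$ denotes the other group. In round $t\ge0$, an individual has a hidden qualification $Y_t\in\{0,1\}$ and draws a fresh feature $X_t\sim G^s_{Y_t}$. The institute accepts them ($D_t=1$) with probability $\pi^s_t(X_t)$. The policy affects the dynamics only through the *treatment*
$$q^s_t=(q^s_t(0),q^s_t(1)),\qquad q^s_t(y)=\int\pi^s_t\,dG^s_y ,$$
which lists the false and true positive rates. Vectors are ordered coordinatewise, and $\|\cdot\|$ is the maximum norm.

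**Responses.** A *response with memory $L$* is a function $T:\{0,1\}^{2L}\to(0,1)$. In both groups,
$$\mathbb P(Y_t=1\mid\text{past})=T(H_t),\qquad H_t=\big((Y_{t-j},D_{t-j})\big)_{j=1}^L .$$
The groups may start from different laws of $H_0$. For $L=1$ this is the model of [1] with common transitions $T_{yd}$. Unless specified, $L$ is an arbitrary finite number. We single out two classes of responses.

**Condition 1.** $T$ is nondecreasing in past qualifications, and is (A) nonincreasing, or (B) nondecreasing, in past decisions.

For $L=1$ these are the lack of motivation and leg-up conditions of [1], together with $T_{1d}\ge T_{0d}$.

**Static rules.** Let $\alpha^s_t=\mathbb P(Y_t=1\mid S=s)$, and call $\alpha_t=(\alpha^a_t,\alpha^b_t)$ the *state*. A *rule* is a pair $Q=(Q^a,Q^b)$ of continuous maps $(0,1)^2\to[0,1]^2$. It sets $q^s_t=Q^s(\alpha_t)$. This covers myopic optimization under any constraint or penalty whose solution is continuous in the state. Examples are the unconstrained (UN), demographic parity (DP) and equal opportunity (EqOpt) policies of [1]. These maximize utility when accepting a qualified person gains $u_+$ and accepting an unqualified person costs $u_-$.

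A rule satisfies *equalized odds* (EO) at $\alpha$ if $Q^a(\alpha)=Q^b(\alpha)$. It *favors* $s$ at $\alpha$ if $Q^s(\alpha)\not\le Q^{-s}(\alpha)$. It *equalizes* a class of responses if $\alpha^a_t-\alpha^b_t\to0$ for every response in the class and all initial laws.

## 4 Equilibria and Cycles of Qualification Rates

We first show that treatment determines long-run qualification (Section 4.1). We then show that this is the only restriction on periodic behavior (Section 4.2). Proofs are in Appendix B.

### 4.1 Initial conditions are forgotten

**Lemma 1.** For each response $T$ there are $C<\infty$ and $\rho<1$ with the following property. Let two populations follow $T$ from arbitrary initial laws, with treatments $(q_t),(q'_t)$ and qualification rates $(\alpha_t),(\alpha'_t)$. Then:

1. $|\alpha_t-\alpha'_t|\le C\rho^t+C\sum_{i<t}\rho^{t-i}\|q_i-q'_i\|$.
2. If $T$ satisfies (B), and $q_t\le q'_t$ and $q_t(0)\le q_t(1)$ for all $t$, then $\alpha_t\le\alpha'_t+C\rho^t$.

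### 4.2 Every consistent cycle occurs

Let $(\bar\alpha_t)_{t\in\mathbb Z}$ be a path of states with period $n$, and put $\bar q^s_t=Q^s(\bar\alpha_t)$. The *record* of group $s$ at time $t$ is
$$R^s_t=(\bar q^s_{t-1},\dots,\bar q^s_{t-n})\in[0,1]^{2n}.$$
The path is *consistent* if one function $f$ on its finite set of records satisfies $\bar\alpha^s_t=f(R^s_t)$ for all $s,t$. It is a *cycle* of a response if some initial laws generate it under $Q$. An equilibrium is a cycle of period one.

**Theorem 1 (Attainable cycles).** Fix a rule $Q$ and a periodic path.

1. The path is a cycle of some response if and only if it is consistent.
2. If it is consistent, then for every small $\epsilon>0$ the response can be chosen so that the cycle is *stable* in the following sense. Every trajectory within $\epsilon$ of the path in rounds $0,\dots,L-1$ stays within $\epsilon/2$ afterwards. If $Q$ is locally Lipschitz, every such trajectory converges to the path.
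3. If $f$ is strictly increasing on comparable records, this response can be chosen to satisfy (B). If $f$ is strictly decreasing on comparable records, it can be chosen to satisfy (A).

The constructed response lets an individual's history reveal the record of their group. The difficulty is to do this monotonically, because an acceptance frequency conditional on qualification is not monotone in the history. We instead create occasional long runs of constant qualification and take extreme frequencies over blocks. The proof also shows that trajectories remain within $\epsilon$ under small perturbations of the response, even group-dependent ones.

## 5 The Long-term Guarantees of Fairness Constraints

**General responses.** Constant paths already give the first classification.

**Theorem 2.** A rule equalizes all responses if and only if it satisfies EO at every state. Moreover, every state with $\alpha^a\ne\alpha^b$ at which EO fails is a stable equilibrium of a response satisfying (A) or (B).

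The size of the violation does not matter. The next theorem shows that its location does not limit the harm either.

**Assumption 1.** Neither $Q^a$ nor $Q^b$ is constant. At every state, each group's true positive rate exceeds its false positive rate.

**Theorem 3 (Arbitrary gaps).** Suppose Assumption 1 holds and EO fails at some state. For every target $\alpha^*\in(0,1)^2$ and every $\epsilon>0$, some response has a stable cycle that equals $\alpha^*$ in at least a fraction $1-\epsilon$ of the rounds. If each group is favored at some state, there is such a response in class (A), and also one in class (B).

Taking $\alpha^*$ near $(1,0)$ gives a time-averaged gap arbitrarily close to 1.

**Monotone responses.** A policymaker may know the direction of the response without knowing its form. Call a rule *one-sided compensatory* if there is a fixed group $s$ such that
$$Q^s\ge Q^{-s}\ \text{ at every state},\qquad Q^s=Q^{-s}\ \text{ whenever }\alpha^s\ge\alpha^{-s}.$$
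Every EO rule is of this kind.

**Theorem 4.** Under Assumption 1:

- A rule equalizes class (A) if and only if it satisfies EO at every state.
- A rule equalizes class (B) if and only if it is one-sided compensatory.

Thus, when acceptance helps, favoring one designated group while it is behind always works. Favoring *whichever* group is behind does not. If each group is sometimes favored, then each has favorable experiences that distinguish it, and a monotone response can reward either kind.

**Corollary 1.** Let $G^s_y=\mathcal N(\mu^s_y,(\sigma^s)^2)$, with $d^s=(\mu^s_1-\mu^s_0)/\sigma^s>0$.

1. The myopic DP and UN rules each admit attracting cycles with time-averaged gap arbitrarily close to 1, in each of the classes (A) and (B). This holds even if the groups have the same feature distributions.
2. The myopic EqOpt rule equalizes all responses if $d^a=d^b$. Otherwise it equalizes neither class.
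3. If $d^a\ne d^b$, no rule that uses finite feature thresholds equalizes all responses.

**How much memory is needed.** The monotone constructions use long memories. Unequal equilibria of general responses need much less. Fix a state with $\alpha^a>\alpha^b$ and treatments in $(0,1)^2$. Let $P^s(d\mid y)$ be the probability of decision $d$ at qualification $y$, and set
$$\Omega=\frac{\alpha^a(1-\alpha^b)}{\alpha^b(1-\alpha^a)},\qquad 
\Gamma=\max_d\frac{P^a(d\mid0)}{P^b(d\mid0)}\cdot\max_d\frac{P^b(d\mid1)}{P^a(d\mid1)}.$$
Note that $\Gamma>1$ exactly when EO fails at this state.

**Proposition 1.** If $\Omega<\Gamma^L$, the state is an equilibrium of some response with memory $L$. For $L=1$, this condition is also necessary.

The case $L=1$ describes exactly the possible unequal equilibria in the model of [1] with common transitions.

## 6 Interventions with Guarantees

**Equalized odds.** By Lemma 1, any sequence of EO policies closes the gap geometrically. By Theorem 2, a static rule can offer this guarantee only by bearing the immediate utility cost of EO. For a fixed response, violations of size at most $\epsilon$ leave a long-run gap of $O(\epsilon)$. Theorem 2 shows that the constant cannot be uniform over responses.

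**One-sided parity.** Suppose the groups have the same Gaussian feature distributions. Use the optimal DP policy when $\alpha^b<\alpha^a$, and the optimal common threshold otherwise. The two policies agree when $\alpha^a=\alpha^b$, and DP gives the group that is behind the lower threshold. This rule is therefore one-sided compensatory. It equalizes all of class (B), although DP itself does not.

**Adaptive policies.** An institute could try to learn the response. Let it choose $(q^a_t,q^b_t)$ by any deterministic procedure, using $\alpha_t$ and all population data from rounds $0,\dots,t-1$.

**Theorem 5.** Suppose that $\sum_t\|q^a_t-q^b_t\|^2=\infty$ for some response and some common initial law. Then for every $\epsilon\in(0,1)$ there is a $t_0$ with the following property. For every $t_1>t_0$, some response and common initial law make the same procedure produce
$$\alpha^a_t-\alpha^b_t\ge1-\epsilon\qquad\text{for all }t_0\le t\le t_1 .$$

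So a procedure that always keeps initially identical groups within 0.99 of each other must have square-summable violations of EO on every such trajectory.

## 7 An Explicit Example

Let $X_t=Y_t$, let the groups have equal size, and let $u_+>u_-$. The UN policy sets $D_t=Y_t$. It satisfies EO, so it equalizes every response. The optimal DP policy accepts all qualified people, plus enough unqualified people from the group that is behind to match acceptance rates. By Theorem 3, there is a leg-up population in which DP sustains an almost total gap that UN would remove.

For a small example in class (A), take $L=2$ and
$$T(H_t)=\begin{cases}492/511,&Y_{t-1}=1,\\ 1/511+\tfrac12\mathbf 1(D_{t-1}=D_{t-2}=0),&Y_{t-1}=0.\end{cases}$$
Here two rejections in a row prompt a person to improve. Under $D_t=Y_t$, the stationary qualification rate is $0.9$, and two consecutive rejections have probability $34/511$. Hence UN takes both groups to $0.9$ from every start.

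Under DP, group $a$ follows this same chain while it is ahead. With $a$ at its stationary law, group $b$ has rejection rate $0.1$. Put $x_t=1-\alpha^b_t$ and $z_t=\mathbb P(D_{t-1}=D_t=0\mid S=b)$. Then
$$x_{t+1}=\frac{19+491x_t}{511}-\frac{z_t}2,\qquad z_{t+1}=\Big(\frac{51}{511}-\frac{z_t}2\Big)\frac1{10x_{t+1}} .$$
The point $(x,z)=(0.8,\,6/511)$ is fixed. Its Jacobian has trace $\frac{491}{511}+\frac{15}{2044}-\frac1{16}$ and determinant $-\frac{491}{8176}$, so its eigenvalues are about $0.968$ and $-0.062$. Near this point, group $a$ converges geometrically and independently of $b$. Thus $(\alpha^a,\alpha^b)=(0.9,0.2)$ is a locally attracting equilibrium of DP. It is an experience-driven counterpart of the patronizing equilibrium of [8].

## 8 Conclusion

We classified the static rules that guarantee equality under an unknown shared response. Equalized odds is necessary and sufficient. For nondegenerate rules, knowing that acceptance helps adds exactly the one-sided compensatory ones. Multiple equilibria and oscillations, left open in [1], are central to this classification, and Theorem 1 says which of them can occur. Extensions to peer effects and to more than two groups remain open.

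## Broader Impact

These results give a long-term reason to prefer equalized odds when little is known about behavior. The negative results are worst-case statements, and the attraction they establish is local. They do not show that demographic parity harms any particular real population. The positive results concern equality, not the level of qualification, and they assume that people with the same history respond alike.

## A Generalization to Many Levels and Decisions

The equivalence in Theorem 2 holds for any finite sets of qualifications and decisions, with at least two qualifications. States are now pairs of positive laws $(\mu^a,\mu^b)$, and responses are positive kernels. The proof of Lemma 1(1) carries over in total variation and gives sufficiency.

For necessity, continuity gives a state with $\mu^a\ne\mu^b$ and a pair $(y,d)$ with $P^a(d\mid y)\ne P^b(d\mid y)$. Hold these treatments fixed. Let the response compute the frequency of $d$ among those of the last $L$ rounds with qualification $y$, taking it to be zero if there are none. It then draws $Y_t$ from a law $\lambda^s$, where $P^s(d\mid y)$ is the value closer to that frequency, with ties going to $a$.

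Restrict each $\lambda^s$ to a small closed ball around $\mu^s$. Every round then has qualification $y$ with conditional probability bounded below. By Azuma's inequality, the test identifies the group with probability $1-o(1)$ as $L\to\infty$, uniformly in $\lambda$. The stationary marginals $F(\lambda)$ are therefore $\lambda+o(1)$, and they are continuous in $\lambda$. Brouwer's theorem, applied to $\lambda\mapsto\mu+\lambda-F(\lambda)$, makes $\mu$ an equilibrium.

## B Proofs

We generate each individual from independent uniform variables $U_t,V_t$ on $[0,1]$:
$$Y_t=\mathbf 1(V_t<T(H_t)),\qquad D_t=\mathbf 1(U_t<q_t(Y_t)).$$

**The proof of Lemma 1.** Run two copies with the same treatments and the same noise. If $V_t<\min T$ in $L$ consecutive rounds, their histories then coincide. So every $L$ rounds contract total variation distance by the factor $1-(\min T)^L$. Changing $q_i$ to $q'_i$ changes the law of $H_{i+1}$ by at most $\|q_i-q'_i\|$. Changing the initial law, and then the treatments one at a time, gives part 1.

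For part 2, first give both copies the same initial history. If $H_t\le H'_t$, then $Y_t\le Y'_t$ and $q_t(Y_t)\le q_t(Y'_t)\le q'_t(Y'_t)$. Hence $H_{t+1}\le H'_{t+1}$, and by induction $\alpha_t\le\alpha_t'$. Restoring the initial law costs at most $C\rho^t$. ∎

**The proof of Theorem 1.** Suppose the path is a cycle and $R^s_t=R^{s'}_{t'}$. By periodicity, group $s$ from time $t$ and group $s'$ from time $t'$ receive the same treatments. Lemma 1 and periodicity give $\bar\alpha^s_t=\bar\alpha^{s'}_{t'}$, so the path is consistent.

For the converse, we treat the general and increasing cases together. The decreasing case follows by replacing $D$ with $1-D$ and $Q$ with $1-Q$, since the argument never uses $q(1)\ge q(0)$.

*Step 1: extending $f$.* Choose $\eta\in(0,1)$ so that any two records that differ in a coordinate differ there by more than $4\eta$. The boxes $B_R=\{z:\|z-R\|\le2\eta\}$ are then disjoint. Choose $\kappa>0$ so that all values $f(R)$ lie in $[2\kappa,1-2\kappa]$. In the increasing case, also require $f(R')-f(R)\ge2\kappa$ whenever $R\le R'$ and $R\ne R'$.

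Let $\lambda=(\lambda_R)$ range over $\Lambda=\prod_R[f(R)-\kappa,f(R)+\kappa]$. In the general case, let $\Phi_\lambda$ equal $\lambda_R$ on $B_R$ and $\kappa$ elsewhere. In the increasing case, let
$$\Phi_\lambda(z)=\max\big(\{\kappa\}\cup\{\lambda_R:z\ge R-2\eta\mathbf 1\}\big).$$
This function is nondecreasing. It equals $\lambda_{R'}$ on $B_{R'}$, because $R-2\eta\mathbf 1\le R'+2\eta\mathbf 1$ forces $R\le R'$ and hence $\lambda_R\le\lambda_{R'}$. In both cases $\Phi_\lambda$ takes values in $[\kappa,1-\kappa]$ and is continuous in $\lambda$.

*Step 2: the response.* Let $N$ be large, and let $r$ be the least integer with $(1-\kappa)^r\le N^{-3}$. Since $r=O(\log N)$, there is an integer $c$, independent of $N$, with $N^{-2}\kappa^r4^{-n}\ge N^{-c}$. Put $L=nN^{c+2}$.

A *block* is a set $I$ of $nN$ consecutive rounds in $[t-L,t)$. For $1\le j\le n$, let $I_j$ consist of its $N$ rounds congruent to $t-j$ modulo $n$. Define $\widehat R(H_t)\in[0,1]^{2n}$ by
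$$\widehat R_j(1)=\max_I\frac1N\sum_{i\in I_j}\min(Y_i,D_i),\qquad 
\widehat R_j(0)=\min_I\frac1N\sum_{i\in I_j}\max(Y_i,D_i).$$
These definitions use only lags, so they do not depend on $t$. They are nondecreasing in $H_t$. Set
$$T_\lambda(H_t)=\begin{cases}1-1/N,&Y_{t-1}=\dots=Y_{t-r}=1,\\ 1/N,&Y_{t-1}=\dots=Y_{t-r}=0,\\ \Phi_\lambda(\widehat R(H_t)),&\text{otherwise.}\end{cases}$$
Call round $t$ *locked* in the first two cases. In the increasing case, $T_\lambda$ satisfies (B) once $1/N\le\kappa$.

*Step 3: the history reveals the record.* Call a block an *up-block* if its first $V_i$ is below $N^{-2}$, its next $r-1$ are below $\kappa$, and the rest are below $1-1/N$. Whatever the earlier history, $Y_i=1$ throughout an up-block. Define a *down-block* in the same way using $1-V_i$. It forces $Y_i=0$ throughout. A given block is of each kind with probability at least $N^{-c}$.

Let $E_t$ be the event that both of the following hold:

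- The window $[t-L,t)$ contains an up-block and a down-block.
- For every block $I$, every $j$, and every $x$ equal to a record coordinate plus or minus $\eta$, the fraction of $i\in I_j$ with $U_i<x$ is within $\eta$ of $\mathbb P(U_i<x)$.

This event depends only on the noise in the window. The window contains $N^{c+1}$ disjoint blocks, so the first requirement fails with probability at most $2e^{-N}$. By Hoeffding's inequality, the second fails with probability $O(Le^{-2N(\eta-1/N)^2})$, even conditionally on any single $U_i$. Hence, for large $N$,
$$\mathbb P(E_t^c\mid U_i)\le\delta:=e^{-\eta^2N}.\tag{1}$$

Call a treatment $q_i$ of group $s$ *near* if $\|q_i-\bar q^s_i\|\le\eta$. Let $t\ge L$, and suppose all treatments in the window are near. We always have $\min(Y_i,D_i)\le\mathbf 1(U_i<q_i(1))$, with equality on an up-block. Likewise $\max(Y_i,D_i)\ge\mathbf 1(U_i<q_i(0))$, with equality on a down-block. So on $E_t$ we have $\widehat R(H_t)\in B_{R^s_t}$, and
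$$\Phi_\lambda(\widehat R(H_t))=\lambda_{R^s_t}.\tag{2}$$

Next let $u_t=\mathbb P(Y_{t-1}=\dots=Y_{t-r}=1)$. Each of the $r$ rounds after an unqualified round is qualified with conditional probability at most $1-\kappa$. Thus, for $t\ge r$,
$$u_{t+1}\le(1-1/N)u_t+N^{-3}.\tag{3}$$
This gives $u_t\le1/N$ for $t\ge L$. The same bound holds for runs of zeros. Combining these bounds with (1) and (2), we get
$$|\alpha^s_t-\lambda_{R^s_t}|\le3/N\tag{4}$$
for every initial law, whenever $t\ge L$ and the last $L$ treatments are near.

*Step 4: an exact cycle that traps its neighbors.* A record $R$ determines the $n$-round transition matrix of the history. By the proof of Lemma 1, this matrix has a unique invariant law $\nu_R(\lambda)$. Uniqueness and compactness make $\nu_R(\lambda)$ continuous in $\lambda$. Let $F_R(\lambda)$ be the mean of $T_\lambda$ under this law.

Started from $\nu_{R^s_0}(\lambda)$ and given the treatments $\bar q^s_t$, group $s$ has rate $F_{R^s_t}(\lambda)$ at time $t$. So (4) gives $\|F(\lambda)-\lambda\|\le3/N\le\kappa$. The map $\lambda\mapsto f+\lambda-F(\lambda)$ therefore sends $\Lambda$ into itself. Brouwer's theorem yields $\lambda$ with $F(\lambda)=f$ and $\|\lambda-f\|\le3/N$. For this $\lambda$, the path is a cycle.

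Take $\epsilon$ so small that states within $\epsilon$ of $\bar\alpha_t$ produce near treatments, and take $N\ge12/\epsilon$. By (4), $L$ consecutive states within $\epsilon$ of the path are followed by a state within $6/N\le\epsilon/2$. Induction proves the trapping claim. Perturbing the response by $\zeta$ changes this estimate by at most $(L+1)\zeta$, so trapping within $\epsilon$ survives small perturbations.

*Step 5: convergence.* Consider two sequences of near treatments that differ only in one round $i\ge L$, by $\Delta$ in norm. Run them with the same initial history and noise. By (2), if $E_t$ holds and the copies agree on their last $r$ qualifications, then they agree on $Y_t$.

The decisions in round $i$ can differ only if $U_i$ lies in a fixed set of measure at most $2\Delta$. Even then, if $E_{i+1},\dots,E_{i+L}$ all hold, the qualifications continue to agree until round $i$ leaves the window. After that the copies coincide. By (1), the qualifications can therefore differ only on an event of probability at most $2\Delta L\delta$. This event is determined by the noise before round $i+L$.

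Split the rounds from $i+L$ onward into intervals $[\tau,\tau+3L)$. Independently for each interval, with probability at least $1-2L\delta\ge1/2$, the event $E_t$ holds for all $\tau+L\le t<\tau+3L$. In that case an up-block in $[\tau+L,\tau+2L)$ makes the last $r$ qualifications agree. They keep agreeing, so the histories coincide at time $\tau+3L$. Hence the two rates at time $i+m$ differ by at most $w_m\Delta$, where
$$w_m=2L\delta\,2^{-\lfloor(m-L)_+/(3L)\rfloor},\qquad\sum_{m\ge1}w_m\le14L^2\delta .$$

Now take a trapped trajectory, and let $K$ be a Lipschitz constant of $Q$ near the path. From round $L$ onward, replace its treatments by $\bar q^s_i$, one round at a time. All intermediate sequences are near. By Lemma 1, the rates of the fully replaced sequence converge to the path. Therefore
$$\|\alpha_t-\bar\alpha_t\|\le o(1)+K\sum_{i=L}^{t-1}w_{t-i}\|\alpha_i-\bar\alpha_i\|\qquad(t\to\infty).$$
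Since $L$ is polynomial in $N$, we have $14KL^2\delta<1$ for large $N$. Taking upper limits gives $\|\alpha_t-\bar\alpha_t\|\to0$. ∎

**The proof of Theorem 2.** EO suffices by Lemma 1. Conversely, the set where EO fails is open. If it is nonempty, it contains an unequal state. Take any such state, say with $\alpha^a>\alpha^b$.

The constant path has two distinct records $q^a,q^b$, so it is consistent. Its function $f$ is strictly increasing on comparable records unless $q^a\le q^b$. It is strictly decreasing on them unless $q^a\ge q^b$. The two exceptions cannot both hold, so Theorem 1 applies. ∎

**The proof of Theorem 3.** Choose a finite set $\mathcal S$ of states containing:

- the target $\alpha^*$ and a state where EO fails;
- for each $s$, two states with different values of $Q^s$;
- for each $s$, a state that favors $s$, if one exists.

Draw $\bar\alpha_t$, $t\in\mathbb Z_n$, independently from a fixed law on $\mathcal S$. Let this law give $\alpha^*$ mass at least $1-\epsilon/2$, and every element mass at least some $p>0$.

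For $m\ne0$ in $\mathbb Z_n$, at least $n/3$ of the pairs $\{t,t+m\}$ can be chosen disjoint. So a given $(x,x')\in\mathcal S^2$ fails to occur as $(\bar\alpha_t,\bar\alpha_{t+m})$ with probability at most $(1-p^2)^{n/3}$. By a union bound and the law of large numbers, for large $n$ there is a path on which every pair occurs at every nonzero shift, and $\alpha^*$ has frequency at least $1-\epsilon$.

Compare the records $R^s_t$ and $R^{s'}_{t'}$ for distinct pairs $(s,t),(s',t')$.

- If $s=s'$, choose $x,x'\in\mathcal S$ with $Q^s(x)\not\le Q^s(x')$. At some common lag the two records contain these two treatments. Hence $R^s_t\not\le R^s_{t'}$.
- If $s\ne s'$, then for every $x\in\mathcal S$ there is a lag at which they contain $Q^s(x)$ and $Q^{s'}(x)$. A state where EO fails shows that the records differ. A state that favors $s$ shows that $R^s_t\not\le R^{s'}_{t'}$.

Thus all $2n$ records are distinct, and the path is consistent. If each group is favored somewhere, the records are pairwise incomparable. Both hypotheses of Theorem 1(3) then hold vacuously. ∎

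**The proof of Theorem 4.** *Class (B).* Let the rule be one-sided compensatory, say toward $b$. Lemma 1(2) gives $\limsup(\alpha^a_t-\alpha^b_t)\le0$. The states lie in the compact square $[\min T,\max T]^2$. There $Q^a-Q^b$ is uniformly continuous, and it vanishes when $\alpha^b\ge\alpha^a$. Hence $\|q^a_t-q^b_t\|\to0$, and Lemma 1(1) gives equality.

Conversely, let the rule equalize (B). By Theorem 3, some group is never favored, say $Q^b\ge Q^a$ everywhere. Suppose EO fails at a state with $\alpha^b\ge\alpha^a$. By continuity it fails at one with $\alpha^b>\alpha^a$. That constant path has a strictly increasing $f$, so it is an unequal equilibrium in class (B). This is a contradiction.

*Class (A).* EO suffices by Lemma 1. Let the rule equalize (A). By Theorem 3 we may assume $Q^a\ge Q^b$ everywhere. The decreasing case of Theorem 1(3) shows that EO holds when $\alpha^a<\alpha^b$.

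Suppose the open set where EO fails is nonempty. It then has a boundary point in $(0,1)^2$. At that point the treatments are equal, and by Assumption 1 the true positive rate exceeds the acceptance rate of group $a$. So at some nearby state,
$$\alpha^a>\alpha^b,\qquad q^a\ge q^b,\qquad q^a\ne q^b,\qquad q^b(1)>\beta(\alpha^a),$$
where $\beta(x)=xq^a(1)+(1-x)q^a(0)$. We make this state an equilibrium in class (A).

Choose $\kappa$ small enough that $2\kappa\le\alpha^b\le\alpha^a-2\kappa$, $\alpha^a\le1-2\kappa$, and $\beta(\alpha^a+\kappa)<h<q^b(1)$ for some $h$. Let $|\lambda_s-\alpha^s|\le\kappa$ for both $s$. Take $\eta,r,c,L,\widehat R,E_t$ from the proof of Theorem 1, with $n=1$ and with $1-D$ in place of $D$. Let $N$ be a large fourth power, and put
$$J=\mathbf 1\big(\widehat R\ge\mathbf 1-q^b-2\eta\mathbf 1\big).$$
This statistic of the last $L$ rounds is nondecreasing in qualifications and nonincreasing in decisions.

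Call $N^2$ consecutive rounds a *stretch*. Define a response with memory $L'=N^{c+3}$ as follows:

- After $r$ qualified rounds, it equals $1-N^{-1-J}$.
- After $r$ unqualified rounds, it equals $1/N$.
- Otherwise it equals $\lambda_b$ if some stretch in the window has acceptance frequency at least $h$, and $\lambda_a$ if none does.

This response satisfies (A). Consider its stationary process under the treatment $q^s$. Up-blocks and down-blocks still force their qualifications. So with probability $1-o(1)$, throughout the last $2L'$ rounds, $J=1$ in group $b$ and $J=0$ in group $a$. Also (3) holds with $1-N^{-2}$ in place of $1-1/N$, so a round is locked with probability at most $2/N$.

In group $b$, consider a stretch whose first $V_i$ is below $N^{-2}$, whose next $r-1$ are below $\kappa$, and whose remaining ones are below $1-N^{-2}$. While $J=1$, it is qualified throughout. This pattern has probability at least $N^{-c}$, and the window has $N^{c+1}$ disjoint stretches. So one occurs with probability $1-o(1)$. By Hoeffding's inequality for the $U_i$, and a union bound over stretches, its acceptance frequency exceeds $h$ with probability $1-o(1)$. Thus the stationary rate of $b$ is $\lambda_b+o(1)$.

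In group $a$, while $J=0$, every round with $V_i\ge1-1/N$ is unqualified. Moreover, a maximal qualified run of length at least $r$ starts with $r$ consecutive values $V_i<1-\kappa$. We use two estimates:

- A given interval of length $N^{3/2}$ has no $V_i\ge1-1/N$ with probability at most $e^{-\sqrt N}$.
- A given interval of length $2N^2$ contains $N^{1/4}$ disjoint starting strings with probability at most $(2/N)^{N^{1/4}}$.

By a union bound, with probability $1-o(1)$ every stretch in the window has at most $N^{7/4}$ rounds locked by a run of ones. In every other round, $Y_i\le\mathbf 1(V_i<\lambda_a)$. Since $q^a(1)>q^a(0)$, the decisions in those rounds are bounded by independent Bernoulli variables with mean $\beta(\lambda_a)<h$. By Hoeffding's inequality, with probability $1-o(1)$ no stretch reaches frequency $h$. Thus the stationary rate of $a$ is $\lambda_a+o(1)$.

Both estimates are uniform in $\lambda$. The fixed point argument of Step 4 makes $(\alpha^a,\alpha^b)$ an exact equilibrium in class (A), a contradiction. ∎

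**The proof of Corollary 1.** Let $p_s$ be the group fractions, let $\gamma^s(x)=\mathbb P(Y=1\mid X=x,S=s)$, and put $\gamma^*=u_-/(u_++u_-)$. By [1, Lemma 1], the optimal thresholds satisfy
$$\text{UN: }\gamma^s(\theta^s)=\gamma^*,\qquad\text{DP: }\sum_sp_s\gamma^s(\theta^s)=\gamma^*,\qquad\text{EqOpt: }\sum_s\frac{p_s\alpha^s}{\gamma^s(\theta^s)}=\sum_s\frac{p_s\alpha^s}{\gamma^*}.$$
Parametrize each constraint by its common rate. The left side is then strictly monotone with nonzero derivative, and it crosses the right side. So the thresholds are finite and smooth in $\alpha$.

In both constrained cases, $\gamma^s(\theta^s)\ge\gamma^*$ for some $s$. As $\alpha\to(0,0)$, the larger threshold therefore tends to infinity, and by the constraint so does the other. The UN thresholds also tend to infinity. Hence all three rules satisfy Assumption 1.

Under DP, $b$ is favored whenever $\alpha^b<\alpha^a$, since $q^b\le q^a$ would give it a strictly lower acceptance rate. The same holds with the groups exchanged. Under UN, $s$ is favored when $\alpha^s$ is near 1 and $\alpha^{-s}$ is near 0. Theorem 3 gives part 1.

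Finite thresholds with equal true positive rates have equal false positive rates exactly when $d^a=d^b$. Theorems 2 and 4 give parts 2 and 3. ∎

**The proof of Proposition 1.** For $L=1$, stationarity gives
$$\frac{\alpha^s}{1-\alpha^s}=\frac{\sum_dP^s(d\mid0)\,T_{0d}}{\sum_dP^s(d\mid1)\,(1-T_{1d})}.$$
Hence $1<\Omega\le\Gamma$. The last inequality is strict, because the treatments then differ and all weights are positive.

For sufficiency, let $d_0,d_1$ attain the two maxima in $\Gamma$. Let a person leave qualification $y$ with probability
$$h_y\big[\xi+(1-\xi)\mathbf 1(\text{the last $L$ rounds were all }(y,d_y))\big],\qquad h_0=he^v,\quad h_1=h .$$
In stationarity, the indicated event has probability $\mathbb P(Y=y)P^s(d_y\mid y)^L(1+O(h))$. Balancing the flows between the two qualifications shows that the stationary log-odds of group $s$ are
$$v+\log\frac{\xi+(1-\xi)P^s(d_0\mid0)^L}{\xi+(1-\xi)P^s(d_1\mid1)^L}+O(h),$$
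uniformly for $(v,\xi)\in[-M,M]\times[\xi_0,1]$.

Choose $\xi_0>0$ small, then $M$ large, then $h$ small. The difference between the groups' log-odds is above $\log\Omega$ at $\xi=\xi_0$ and below it at $\xi=1$. The rate of group $a$ is below $\alpha^a$ at $v=-M$ and above it at $v=M$. The Poincaré–Miranda theorem gives parameters that match both rates exactly. ∎

**The proof of Theorem 5.** Let $T$, with memory $L$, be the given response, and put $\kappa=\min(\min T,1-\max T)$. Along its trajectory, set $g_t=q^a_t-q^b_t$ and
$$W=\sum_{t<t_0}\|g_t\|^2,\qquad Z=\sum_{t<t_0}g_t(Y_t)\big(D_t-q^b_t(Y_t)\big).$$
The $t$-th term of $Z$ is at most $\|g_t\|$ in absolute value. Given the earlier rounds, its mean is zero in group $b$ and at least $\kappa\|g_t\|^2$ in group $a$. By Chebyshev's inequality, the test $Z>\kappa W/2$ misidentifies the group with probability at most $4/(\kappa^2W)$. Choose $t_0$ so that this is at most $\epsilon/4$.

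Define a new response with memory $L+t_1+1$. Extend the common initial history backward by one entry $(1,1)$, preceded by $t_1$ entries $(0,0)$. For $t\le t_1$, the oldest nonzero entry of the window is at lag $L+1+t$. The history therefore reveals $t$, and it contains every round since time 0.

Let the new response follow $T$ for $t<t_0$. For $t_0\le t\le t_1$, let it equal $1-\epsilon/4$ if $Z>\kappa W/2$, and $\epsilon/4$ otherwise. Give it the value $1/2$ on all other histories. Before $t_0$, the institute sees the same data as under $T$, so it makes the same choices. Hence $\alpha^a_t\ge1-\epsilon/2$ and $\alpha^b_t\le\epsilon/2$ for $t_0\le t\le t_1$. ∎
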